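# The Value of Foresight in Shared Electricity Storage: A Golden Ratio Law for Time-of-Use Pricing with Independent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that share a battery under Time-of-Use (ToU) pricing must discharge it before they know the rest of the day's demand. We ask how much this can cost when the battery is sized optimally. We study lossless storage without power limits, under a known tariff and a known demand distribution. The benchmark is an operator who sizes its own battery and learns each day's demands every morning. Let $R$ be the largest daily arbitrage revenue of a unit of storage divided by its amortized cost. Fix the ratio of the off peak rate to that cost, and let $R\to\infty$. If demands in different periods are independent, the worst ratio of expected costs over all ToU schemes is $\log_\varphi(\ln R/\ln\ln\ln R)+O(1)$, where $\varphi$ is the golden ratio. Under arbitrary dependence it is $(1+o(1))\ln R/\ln\ln R$. For each single peaked scheme, we also find the exact worst ratio over all joint demand distributions.

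## I. Introduction

Sharing lets one battery serve many firms. Under a 2-tier ToU scheme, operating this battery takes no forecast, because stored energy displaces the same rate whenever it is used. A third tier changes this. Energy released in the partial peak may be missed at the peak, and energy held back may never be needed.

Wang, Yu and Wu [1] solved this control problem for single peaked schemes with independent demands, and built a sharing mechanism on their $(M,C)$ policy. In their simulation, the mechanism saves 30.4% of the cost, while an operator with all future demand information saves 33.0%. They attribute the difference jointly to the unknown future and to their independence assumption.

We ask whether such a small gap is a property of the model or of the data: *how much can foresight be worth once the battery is sized optimally?* Sizing makes this different from the usual comparison of online and offline control. An operator who cannot see the future can buy a larger battery instead, so the question is how much capacity it takes to replace information.

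The ratio of the two costs turns out to be unbounded, but it grows very slowly. Independence lowers it exponentially, and the reservations that achieve this are set by the Fibonacci numbers.

### A. Related Work

Kalathil *et al.* analyzed storage sharing under 2-tier pricing as an investment game [2], and Chakraborty *et al.* treated it as a coalitional game [3]. The multi-tier reservations of [1] are analogous to the nested protection levels of Brumelle and McGill [4]. Ball and Queyranne found optimal competitive ratios for revenue in that booking model, with a fixed capacity and adversarial demand [5]. Our lower bounds use their idea of increasing sequences that may stop at any point. Blum *et al.* studied the minimization of rejections, with fixed capacity and preemption [6].

For a given battery facing unknown prices, Chau *et al.* [7] and Yang *et al.* [8] obtained competitive ratios of the order of the square root of the price fluctuation ratio. Our description of the offline optimum follows the unit-by-unit decomposition in [7]. One of our policies applies the threat-based principle of El-Yaniv *et al.* [9].

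Our main result is a prophet inequality for costs. The cost inequalities in [10], [11] concern the selection of one item, with no capacity to buy. Ezra *et al.* let an online reward maximizer hold extra items [12]. Brustle *et al.* showed that $\Theta(\log\log(1/\varepsilon))$ copies of an instance let it collect a $1-\varepsilon$ fraction of the prophet's reward [13]. Our argument is a layered induction, and a Fibonacci recursion arises in a similar way in Vöcking's work on load balancing [14]. We know of no earlier worst-case analysis in which both operators choose and pay for their storage.

### B. Our Contributions

All results concern the ideal storage model of Section II. The asymptotic ones keep the ratio of the off peak rate to the storage cost fixed.

- *Golden ratio law:* For independent demands, we determine the worst cost ratio as a function of $R$ up to an additive constant (Theorem 5.3). The upper bound holds for schemes with any number of peaks. The lower bound needs only ramp-up schemes.
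- *Value of independence:* Without independence, the worst ratio is asymptotic to $\ln R/\ln\ln R$ (Theorem 5.4).
- *Exact guarantees:* For each single peaked scheme, we give the exact worst ratio over all joint demand distributions (Theorem 4.2). It equals $26/21$ for the scheme and storage cost simulated in [1].

Section II sets up the model, and Section III solves the problem with foresight. Section IV treats three-tier and single peaked schemes. Section V contains the main results for general schemes. Section VI evaluates the bounds on real tariffs, and Section VII concludes. Proofs are collected in the Appendix.

## II. Shared Storage with and without Foresight

An aggregator operates the storage of an industrial park. A day starts with an off peak period at rate $\pi_\ell\ge0$, in which the battery is filled. Periods $t=1,\dots,T$ follow, with rates $\pi_t\ge\pi_\ell$ and collective demands $X_t\ge0$. A unit of capacity costs $\pi_s>0$ per day. We measure money in units of $\pi_s$ and write

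$$
c_t=\frac{\pi_t-\pi_\ell}{\pi_s},\qquad b=\frac{\pi_\ell}{\pi_s},\qquad R=\sum_{t=1}^T(c_t-c_{t-1})^+,
$$

with $c_0=0$. We call $c_t$ the *premium* of period $t$, and $R$ the *spread* of the scheme. For a single peaked scheme, $R$ is the peak premium.

We assume throughout:

1. Storage can pay for itself, that is, $R>1$.
2. The rates and the joint distribution of the demands are known.
3. Demands are inelastic and have finite means.
4. Storage has no losses and no power limits, and energy cannot be sold to the grid.

Independence across periods is assumed only where stated.

Let $Y_t\ge0$ be the purchase from the grid in period $t$. Let $Z_t$ be the *depth*, the energy missing from the battery at the end of that period. With capacity $C$, we require

$$
Z_0=0,\qquad Z_t=Z_{t-1}+X_t-Y_t\in[0,C].
$$

Including the next recharge, the daily cost is

$$
C+\sum_t(c_t+b)Y_t+bZ_T=C+b\sum_tX_t+\sum_tc_tY_t. \tag{1}
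$$

As in [1], we omit consumption in the initial off peak period.

A policy is *causal* if $Y_t$ depends only on $X_1,\dots,X_t$. Let $\mathcal J$ be the least expected cost over capacities and causal policies. Randomization cannot lower it. Let $\mathcal J^\circ$ be the least expected cost when $Y_t$ may depend on the whole day's demands. In both cases the capacity is chosen once, before any demand is seen. We call $\mathcal J/\mathcal J^\circ$ the *foresight ratio*, with $0/0=1$.

**Remark:** In the setting of [1], $\mathcal J$ is the cost of the optimal $(M,C)$ policy. It is also the firms' total cost at the sharing equilibrium, whenever that equilibrium exists. Our proofs do not rely on its existence.

## III. Optimal Control with Foresight

We cut the tariff into horizontal layers. For $v\ge0$, the set $\{t:c_t>v\}$ splits into maximal intervals, which we call *windows*. The weight $w_I$ of a window $I$ is the measure of the set of $v$ for which it occurs. Then

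$$
c_t=\sum_{I\ni t}w_I,\qquad R=\sum_Iw_I. \tag{2}
$$

The second identity counts windows by their left ends. Any two windows are nested or disjoint. Also, the period just before a window has a lower rate than every period in it, which gives the following fact.

**Fact 1.** *If a window $I$ starts at period $i$, then every window containing $i-1$ strictly contains $I$.*

Write $X(I)=\sum_{t\in I}X_t$, and similarly $Y(I)$.

**Lemma 3.1.** *With foresight and capacity $C$, the minimum of $\sum_tc_tY_t$ on each day is $\sum_Iw_I(X(I)-C)^+$.*

It follows that

$$
\mathcal J^\circ=\min_{C\ge0}\Big\{C+b\sum_t\mathbb EX_t+\sum_Iw_I\,\mathbb E(X(I)-C)^+\Big\}. \tag{3}
$$

From now on, $h$ denotes a minimizer in (3). If $h=0$, then $\mathcal J=\mathcal J^\circ$, so we take $h>0$ when proving upper bounds. The right derivative of the objective at $h$ is nonnegative. With $Q_I=\Pr(X(I)>h)$, this reads

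$$
\sum_Iw_IQ_I\le1. \tag{4}
$$

Thus the demand in a heavily weighted window rarely exceeds $h$. This consequence of optimal sizing drives the upper bounds of Section V.

## IV. Foresight Analysis for Single Peaked ToU

In this section the premiums are positive and satisfy $c_1<\dots<c_{p+1}>\dots>c_T$. There are $p$ ramp-up periods before the peak.

### A. Three-Tier Schemes

Consider one partial peak followed by the peak, with $c_1\ge1$. Let a unit demand occur in the partial peak with probability $1/c_1$. If it occurs, let a second one follow at the peak with probability $c_1/c_2$.

After seeing the first demand, a causal operator with one unit is indifferent between using it and reserving it. It cannot do better than to buy two units of capacity. An operator with foresight buys one unit, and pays the premium $c_1$ only when both demands occur. This example is the worst case.

**Proposition 4.1.** *If $p=0$, the foresight ratio is always $1$. If $p=1$ and $\pi_1-\pi_\ell\ge\pi_s$, its maximum over all joint demand distributions is*

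$$
1+\frac{(\pi_2-\pi_1)(\pi_1-\pi_\ell)}{\pi_1(\pi_1+\pi_2-2\pi_\ell)}. \tag{5}
$$

### B. Any Number of Tiers

With more tiers, the same dilemma can be repeated. A *ladder* $L=(a_1<\dots<a_m)$ is a nonempty subset of $\{c_1,\dots,c_{p+1}\}$. For $\theta\in[0,1]$, put $a_0=\theta$ and define

$$
N(L)=\sum_{k=1}^m\frac{a_k+b}{a_k},\qquad D_\theta(L)=1-\theta+\sum_{k=1}^m\frac{a_{k-1}+b}{a_k}.
$$

**Theorem 4.2.** *For a single peaked scheme, the maximum foresight ratio over all joint demand distributions is*

$$
\rho=\min_{0\le\theta\le1}\ \max_L\ \frac{N(L)}{D_\theta(L)}. \tag{6}
$$

*If $c_1\ge1$, the minimum is attained at $\theta=0$.*

**Remark:** The rates after the peak do not enter (6). The policy in the proof uses the demand distribution only through $h$. It installs capacity $\rho(1-\theta)h$, and its guarantee holds on every single day.

## V. General ToU Scenario

We now allow any number of peaks. Fix $b\ge0$. Let $\rho_{\rm dep}(R)$ be the supremum of the foresight ratio over all schemes of spread at most $R$ and all joint demand distributions. Let $\rho_{\rm ind}(R)$ be the same supremum when $X_1,\dots,X_T$ are independent. The number of periods is unrestricted.

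### A. Allowance Policies

Give each window an *allowance* $d_I\ge0$, such that $d_I\ge d_{I'}$ whenever $I\subseteq I'$. Let $d(t)=\max_{I\ni t}d_I$, with $d(t)=0$ if no window contains $t$. The associated causal policy is as follows.

- *Investment:* Install $C=\max_Id_I$.
- *Large demands:* Buy $(X_t-h)^+$ from the grid. This leaves $\tilde X_t=\min\{X_t,h\}$.
- *Operation:* Serve $\tilde X_t$, buying only what is needed to bring the depth within the allowance:
$$
Z_t=\min\{Z_{t-1}+\tilde X_t,\ d(t)\}.
$$

In the language of [1], the reservation in period $t$ is $C-d(t)$. Define the *overflow* event

$$
A(I,y)=\{Z_{t-1}+\tilde X_t>y\text{ for some }t\in I\}.
$$

**Lemma 5.1.** *For every scheme, joint demand distribution and choice of allowances as above,*

$$
\mathcal J\le\mathcal J^\circ+(C-h)+h\sum_Iw_I\Pr\big(A(I,d_I)\big). \tag{7}
$$

By (4), it suffices to make the overflow probability of each window comparable to $Q_I$. We want to do this with as little capacity as possible.

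### B. Independent Demands

Let $F_0=0$, $F_1=F_2=1,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

**Policy 1 (Fibonacci allowances).** *Fix $\varepsilon\in(0,1/2]$, and let $K$ be the least positive integer with $R\varepsilon^{F_K}\le1$. A window $I$ has level $0$ if $\Pr(X(I)>2h)>\varepsilon$. Otherwise its level is the largest $m\in\{1,\dots,K\}$ with $Q_I\le\varepsilon^{F_{m-1}}$. Windows of level $m$ receive the allowance $d_m$, where $d_0=0$ and $d_m=(m+1)h$ for $m\ge1$.*

**Lemma 5.2.** *Under Policy 1 with independent demands, every window $I$ of level at least $m$ satisfies $\Pr(A(I,d_m))\le\varepsilon^{F_m}$.*

To pass $d_m$, the demand must first pass $d_{m-2}$. The period in which it does so carries the depth no further than $d_{m-1}$. More than $h$ of fresh demand is then needed. Independence lets us multiply the two probabilities, so their exponents add.

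**Theorem 5.3.** *Suppose that demands in different periods are independent.*

*(a) For every ToU scheme, with $\log^+=\max\{\log,0\}$,*

$$
\mathcal J\le\mathcal J^\circ+h\big(\log_\varphi^+\log_2R+7\big).
$$

*In particular, the foresight ratio is at most $\log_\varphi^+\log_2R+8$.*

*(b) For fixed $b\ge0$, as $R\to\infty$,*

$$
\rho_{\rm ind}(R)=\log_\varphi\frac{\ln R}{\ln\ln\ln R}+O(1).
$$

*The same formula holds if only ramp-up schemes are allowed.*

**Remark:** The lower bound also limits what sharing can achieve. It uses $m$ independent demands, which we may assign to $m$ firms, each active in one period. No causal policy costs less than giving every firm a private unit battery. With foresight, one shared unit battery serves them all at a negligible expected premium. In such a park, the entire benefit of sharing depends on knowing the demands in advance.

### C. Dependent Demands

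**Theorem 5.4.** *For every ToU scheme, every joint demand distribution and every $\beta>1$, the foresight ratio is at most $2+\beta+\log_\beta R$. For fixed $b\ge0$, as $R\to\infty$,*

$$
\rho_{\rm dep}(R)=(1+o(1))\frac{\ln R}{\ln\ln R}.
$$

*The same formula holds if only ramp-up schemes are allowed.*

**Remark:** Here the operator knows the true joint distribution. Wrongly assuming independence can cost much more. Take $b=0$, premiums $(R,R/2)$, and two Bernoulli demands with mean $R^{-1/2}$. Under independence a second unit of capacity earns only $1/2$, so at most one unit is bought. If in fact $X_1=X_2$, the expected cost is at least $\sqrt R/2$, whereas two units cost $2$.

## VI. Numerical Studies

We evaluate (6) for the tariffs quoted in [1] and [2]. Rates are in ¢/kWh, and $\pi_s=14$ as in [1].

| Scheme | $\pi_\ell$ | $(\pi_1,\pi_2,\pi_3)$ | $\theta$ | Worst ratio |
|---|---|---|---|---|
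| SCE ToU-D-A | 13 | (28, 52, 28) | 0 | $26/21\approx1.238$ |
| PG&E A6 | 18 | (25, 54, 25) | $\approx0.263$ | $\approx1.120$ |

The savings reported in [1] correspond to a cost ratio of $69.6/67.0\approx1.039$. The worst relative gap under the same tariff is about six times as large.

At this spread, independence hardly improves the worst case. Take independent 1 kWh demands in the first partial peak and the peak, with probabilities $14/15$ and $5/13$. The causal optimum is 45.13¢ per day. With foresight, a 1 kWh battery gives a cost of 36.52¢. The ratio exceeds $1.235$.

Large ratios require very large spreads. For $b=0$, the construction in Appendix E with $m=3$ and $\beta=10$ has a ratio above $2.88$, but its spread is $10^7$. Theorem 4.2 is therefore the useful bound for present tariffs, while Theorems 5.3 and 5.4 describe the limit of cheap storage or extreme peak rates.

## VII. Conclusions and Future Work

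For ideal storage that is sized optimally, a slowly growing amount of extra capacity replaces foresight. Under independent demands, the worst cost ratio is doubly logarithmic in the spread, with the golden ratio as its base. Under arbitrary dependence it is nearly logarithmic.

Two exact values remain open: the worst ratio of a given scheme under independence, and that of a given multi-peaked scheme under dependence. Power limits would need a new argument, since Lemma 3.1 no longer holds for them.

## Appendix

### A. Proof of Lemma 3.1

For a window $I=\{i,\dots,j\}$, we have $Y(I)=X(I)+Z_{i-1}-Z_j\ge X(I)-C$ and $Y(I)\ge0$. By (2), $\sum_tc_tY_t=\sum_Iw_IY(I)$. This gives the lower bound.

To attain it, let $S_t=X_1+\dots+X_t$ and $\tau(z)=\min\{t:S_t\ge z\}$ for $z\in(0,S_T]$. Thus the demand at cumulative position $z$ arrives in period $\tau(z)$. Serve the positions $z\le C$ from the initial charge. Buy each position $z>C$ in the earliest cheapest period of

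$$
H(z)=\{\tau(z-C),\dots,\tau(z)\}.
$$

The purchases up to period $t$ include all of $(C,S_t]$ and lie within $(C,S_t+C]$. Hence $0\le Z_t\le C$.

Position $z$ pays the premium $\min_{t\in H(z)}c_t=\sum_{I\supseteq H(z)}w_I$. Moreover, $H(z)\subseteq\{i,\dots,j\}$ exactly when $S_{i-1}+C<z\le S_j$. These positions have measure $(X(I)-C)^+$. Integrating over $z$ finishes the proof. ∎

### B. Exact Ratio for Single Peaked Schemes

We prove Theorem 4.2 and then deduce Proposition 4.1. The ladder $L=(R)$ has $D_\theta(L)\le N(L)$ for all $\theta$, so $\rho\ge1$.

**Upper bound.** Rescale energy so that $h=1$. Let $\theta$ attain the minimum in (6), and install $C=\rho(1-\theta)$.

For each $s\in(0,\min\{1,S_T\}]$, list the positions $s,s+1,\dots$ that lie in $(0,S_T]$. Let $g_1,\dots,g_r$ be the premiums of the periods in which they arrive. Define

$$
\mu_k=\max\{\theta,g_1,\dots,g_{k-1}\},\qquad f_k=\Big(1-\frac{\rho\mu_k+(\rho-1)b}{g_k}\Big)^+.
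$$

Serve the fraction $f_k$ of the $k$th position from the battery, and buy the rest on arrival. This rule is causal.

We first check that the battery suffices. If $f_k>0$, then $g_k>\mu_k$. So the premiums with $f_k>0$, if any, form an increasing sequence $a_1<\dots<a_m$. The value of $\mu$ at $a_j$ is at least $a_{j-1}$, where $a_0=\theta$. Therefore

$$
\sum_kf_k\le\sum_{j=1}^m\Big(1-\frac{\rho a_{j-1}+(\rho-1)b}{a_j}\Big).
$$

Each of $a_1,\dots,a_{m-1}$ is followed by a higher premium, so it belongs to a ramp-up period. Replacing $a_m$ by $R$ does not decrease the right side, and produces a ladder $L$. Thus

$$
\sum_kf_k\le N(L)-\rho\big(D_\theta(L)-1+\theta\big)\le\rho(1-\theta).
$$

Integrating over $s$ shows that the total discharge is at most $C$.

Next we bound the cost. The $k$th position contributes to (1) the amount

$$
b+g_k(1-f_k)=\min\{b+g_k,\ \rho(b+\mu_k)\}\le\rho\big(b+\min\{g_k,\mu_k\}\big).
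$$

Since $\min\{g_k,\mu_k\}=g_k+\mu_k-\mu_{k+1}$ and the sequence $(g_k)$ is unimodal,

$$
\sum_{k=1}^r\min\{g_k,\mu_k\}\le\theta+\sum_{k=1}^rg_k-\max_kg_k=\theta+\sum_{k=2}^r\min\{g_{k-1},g_k\}.
$$

In a single peaked scheme, the lowest premium of an interval is at one of its ends. So the last sum is the premium that the policy of Appendix A, with capacity $1$, pays for these positions. Integrating over $s$ and adding $C$, the daily cost is at most

$$
\rho\Big(1+bS_T+\sum_Iw_I(X(I)-1)^+\Big).
$$

Taking expectations gives $\mathcal J\le\rho\mathcal J^\circ$.

**Lower bound.** Let a ladder $L$ occupy the periods $t_1<\dots<t_m$. Let $x^k$ be the day with unit demands at $t_1,\dots,t_k$ and no other demand. Give it the weight $1/a_k-1/a_{k+1}$, where $1/a_{m+1}=0$. The weights sum to $1/a_1$, and the weighted total demand is $\sum_k1/a_k$.

Consider a causal policy with capacity $C$. On day $x^m$, let $y_j$ be its purchases during $t_j\le t<t_{j+1}$ for $j<m$, and let $y_m$ be its purchase at $t_m$. It buys nothing before $t_1$, because the battery is full. Hence $\sum_jy_j\ge m-C$.

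By causality, the policy pays a premium of at least $\sum_{j\le k}a_jy_j$ on day $x^k$. Its weighted premium is therefore at least $\sum_jy_j$. So its weighted cost, excluding capacity, is at least $N(L)-C$.

With foresight and capacity $1$, one can serve the last demand of $x^k$ from the battery and buy the others. The weighted cost of this, excluding capacity, is

$$
B(L)=\sum_{k=2}^m\frac{a_{k-1}}{a_k}+b\sum_{k=1}^m\frac1{a_k}.
$$

Note that $D_\theta(L)=1-\theta+\theta/a_1+B(L)$.

The function $N(L)-\rho D_\theta(L)$ is affine in $\theta$, and its maximum over $L$ is nonnegative for every $\theta\in[0,1]$. By the minimax theorem, some probability vector $(\alpha_L)$ makes its average nonnegative for all these $\theta$. Let $\bar N$, $\bar B$ and $u$ be the $\alpha$-averages of $N(L)$, $B(L)$ and $1/a_1$. Put $\kappa=\max\{1,u\}$. The cases $\theta=0$ and $\theta=1$ give

$$
\bar N\ge\rho(\kappa+\bar B).
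$$

Multiply the weights of the days of ladder $L$ by $\alpha_L/\kappa$, and give the remaining mass $1-u/\kappa$ to the day without demand. This defines a demand distribution with $\mathcal J^\circ\le1+\bar B/\kappa$. Every causal policy costs at least

$$
C+\frac{\bar N-C}{\kappa}\ge\frac{\bar N}{\kappa}\ge\rho\mathcal J^\circ.
$$

**Special cases.** If $c_1\ge1$, every $D_\theta(L)$ is nonincreasing in $\theta$, so $\theta=0$ is optimal. Ladders with one element then have ratio $1$, which settles $p=0$. For $p=1$, the only other ladder has

$$
D_0=\frac{\pi_1}{\pi_1-\pi_\ell}+\frac{\pi_1}{\pi_2-\pi_\ell},\qquad N-D_0=\frac{\pi_2-\pi_1}{\pi_2-\pi_\ell}.
$$

This gives (5). ∎

### C. Proof of Lemma 5.1

Fix a window $I=\{i,\dots,j\}$. We have $d(t)\ge d_I$ for $t\in I$. Fact 1 gives $Z_{i-1}\le d_I$. The purchases are $Y_t=(X_t-h)^++\tilde Y_t$, where $\tilde Y_t=(Z_{t-1}+\tilde X_t-d(t))^+$.

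If $\tilde Y(I)=0$, then $Y(I)=\sum_{t\in I}(X_t-h)^+\le(X(I)-h)^+$.

Otherwise $A(I,d_I)$ occurs. Let $t$ be the last period in $I$ with $\tilde Y_t>0$. Then $Z_t=d(t)\ge Z_{i-1}$, so

$$
\tilde Y(I)=Z_{i-1}+\sum_{s=i}^t\tilde X_s-Z_t\le\tilde X(I).
$$

Hence $Y(I)\le X(I)\le(X(I)-h)^++h$.

In both cases $Y(I)\le(X(I)-h)^++h\mathbf 1_{A(I,d_I)}$. Multiply by $w_I$, sum over windows, take expectations, and compare (1) with (3). ∎

### D. The Fibonacci Recursion

We prove Lemma 5.2. Shrinking a window cannot lower its level, so Policy 1 defines valid allowances. The case $m=0$ is trivial.

Let $m\ge1$. The event $A(I,y)$ grows with $I$, so it suffices to treat a window $J$ that is maximal among those of level at least $m$. Let $i$ be its first period. Fact 1, maximality and the definition of levels give

$$
Z_{i-1}\le d_{m-1},\qquad Q_J\le\varepsilon^{F_{m-1}}. \tag{8}
$$

We repeatedly use $Z_t\le Z_{t-1}+\tilde X_t$.

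For $m=1$, we have $Z_{i-1}=0$. Overflow then requires $X(J)>2h$, which has probability at most $\varepsilon$. For $m=2$, overflow requires $X(J)>d_2-d_1=h$, which has probability at most $\varepsilon^{F_1}=\varepsilon^{F_2}$.

Now let $m\ge3$. Let $J'\supseteq J$ be maximal among the windows of level at least $m-2$. Let $\sigma$ be the first $t\in J'$ with $Z_{t-1}+\tilde X_t>d_{m-2}$, and put $\sigma=\infty$ if there is none. By induction, $\Pr(\sigma<\infty)\le\varepsilon^{F_{m-2}}$.

If $\sigma<\infty$, then $Z_{\sigma-1}\le d_{m-2}$. This follows from (8) for $J'$ when $\sigma$ is the first period of $J'$, and from the minimality of $\sigma$ otherwise. Since $\tilde X_\sigma\le h$,

$$
Z_\sigma\le Z_{\sigma-1}+\tilde X_\sigma\le d_{m-1}. \tag{9}
$$

Suppose that $Z_{t-1}+\tilde X_t>d_m$ for some $t\in J$. Then $\sigma\le t$, and (9) forces $\sigma<t$. By (8) and (9), the depth at the end of period $\max\{\sigma,i-1\}$ is at most $d_{m-1}=d_m-h$. Consequently,

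$$
X\big(J\cap(\sigma,T]\big)>h.
$$

The event $\{\sigma=s\}$ depends only on $X_1,\dots,X_s$. By independence,

$$
\begin{aligned}
\Pr\big(A(J,d_m)\big)&\le\sum_{s\in J'}\Pr(\sigma=s)\Pr\big(X(J\cap(s,T])>h\big)\\
&\le\varepsilon^{F_{m-2}}Q_J\le\varepsilon^{F_{m-2}+F_{m-1}}=\varepsilon^{F_m}.
\end{aligned}
$$

This completes the induction. ∎

### E. Proof of Theorem 5.3

**Cost of Policy 1.** Define

$$
\lambda=\frac1h\sum_Iw_I\,\mathbb E(X(I)-h)^+,
$$

so that $\mathcal J^\circ\ge h(1+\lambda)$. Choose $\varepsilon\in(0,1/2]$ with $2\varepsilon\ge\min\{1,\lambda\}$. We split the sum in (7) by level and apply Lemma 5.2.

- *Level $0$.* By (4) and Markov's inequality, $\sum_Iw_I\Pr(X(I)>2h)\le\min\{1,\lambda\}$. So these windows have total weight at most $2$.
- *Levels $1\le m<K$.* Such a window has $Q_I>\varepsilon^{F_m}\ge\Pr(A(I,d_m))$. By (4), these levels together contribute at most $1$.
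- *Level $K$.* By (2), these windows contribute at most $R\varepsilon^{F_K}\le1$.

The capacity is at most $(K+1)h$, so $\mathcal J\le\mathcal J^\circ+(K+4)h$.

Put $x=\ln R/\ln(1/\varepsilon)$. If $x\le1$, then $K=1$. Otherwise $\varphi^{K-3}\le F_{K-1}<x$. In both cases,

$$
\mathcal J\le\mathcal J^\circ+h\Big(\log_\varphi^+\frac{\ln R}{\ln(1/\varepsilon)}+7\Big). \tag{10}
$$

The choice $\varepsilon=1/2$ is always admissible. Together with $\mathcal J^\circ\ge h$, it proves (a).

**Upper bound in (b).** The right side of (10) is nondecreasing in $R$, so it applies to every scheme of spread at most $R$. Let $R$ be large, and put $n=\log_\varphi\ln R$. Then

$$
\log_\varphi\frac{\ln R}{\ln\ln\ln R}=n-\log_\varphi\ln n+o(1).
$$

If $\lambda\le n^{-1/2}$, take $\varepsilon=n^{-1/2}$ in (10). This gives

$$
\frac{\mathcal J}{\mathcal J^\circ}\le8+\log_\varphi\frac{2\ln R}{\ln n}\le n-\log_\varphi\ln n+10.
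$$

If $\lambda>n^{-1/2}$, then (a) gives

$$
\frac{\mathcal J}{\mathcal J^\circ}\le1+\frac{n+8}{1+n^{-1/2}}\le n-\sqrt n+10,
$$

which is smaller for large $n$.

**Lower bound in (b).** Let $\beta\ge2$ and $e_k=F_{k+4}-k-3$. Then $e_0=0$ and $e_k-e_{k-1}=F_{k+2}-1$. Take $m$ periods with premiums $c_k=\beta^{e_k}$. Let the demands be independent Bernoulli variables with means

$$
\gamma_k=\beta^{1-F_{k+2}}.
$$

Direct substitution gives

$$
\gamma_1\cdots\gamma_k=\frac1{c_k},\qquad\gamma_{k+1}\le\frac{\gamma_k}2,\qquad c_k\gamma_k\gamma_{k+1}=\beta^{-k-1}.
$$

For a causal policy with capacity $C$, let $y_k$ be its purchase in period $k$ when $X_1=\dots=X_k=1$. This event has probability $1/c_k$, so $\mathbb E[c_kY_k]\ge y_k$. Feasibility on the day with all $m$ demands gives $C+\sum_ky_k\ge m$. Therefore

$$
\mathcal J\ge m+b\sum_k\gamma_k,
$$

and capacity $m$ attains this value.

With foresight, install one unit and use it for the last demand of the day. The premium $c_k$ is paid only when $X_k=1$ and a later demand occurs. This has probability at most $2\gamma_k\gamma_{k+1}$. Hence

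$$
\mathcal J^\circ\le1+\frac{2b}\beta+2\sum_{k\ge1}\beta^{-k-1}\le1+\frac{2b}\beta+\frac4{\beta^2}.
$$

For large $R$, choose $\beta=n$ and $m=\lfloor n-\log_\varphi\ln n\rfloor-3$. Since $e_m\le\varphi^{m+3}\le\ln R/\ln n$, the spread $c_m$ is at most $R$. As $m\le n$,

$$
\frac{\mathcal J}{\mathcal J^\circ}\ge m\Big(1-\frac{2b}n-\frac4{n^2}\Big)\ge m-2b-\frac4n=n-\log_\varphi\ln n-O(1).
$$

This proves (b). ∎

### F. Proof of Theorem 5.4

**Upper bound.** Let $K=\lceil\log_\beta R\rceil$. Let the level of a window $I$ be the largest $m\in\{0,\dots,K\}$ with $Q_I\le\beta^{-m}$, and give it the allowance $mh$.

Suppose that $I$ has level $m\ge1$. Let $J\supseteq I$ be maximal among the windows of level at least $m$. By Fact 1, the depth on entering $J$ is at most $(m-1)h$. Hence

$$
\Pr\big(A(I,mh)\big)\le Q_J\le\beta^{-m}.
$$

The bound $\beta^{-m}$ also holds trivially for $m=0$.

For $m<K$ we have $\beta^{-m}<\beta Q_I$. By (4), these levels contribute at most $\beta$ to the sum in (7). Level $K$ contributes at most $R\beta^{-K}\le1$. Thus $\mathcal J\le\mathcal J^\circ+(K+\beta)h$, and the ratio is at most $2+\beta+\log_\beta R$. The choice $\beta=\ln R/(\ln\ln R)^2$ gives the asymptotic upper bound.

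**Lower bound.** For large $R$, take $\beta=\ln R$, $m=\lfloor\ln R/\ln\ln R\rfloor$, and $c_k=\beta^k$ for $k=1,\dots,m$. The spread is at most $R$. Theorem 4.2, with the full ladder and $\theta=0$, gives a ratio of at least

$$
\frac m{1+(m+2b)/\beta}=(1-o(1))\frac{\ln R}{\ln\ln R}.
$$

This proves the theorem. ∎

### G. Demands with Smooth Densities

Our lower bounds use discrete demands, whereas [1] assumes densities. Add to each $X_t$ an independent lognormal variable $\xi_t$. The new demands have smooth densities, and they are independent if the original ones were. By (2) and (3), $\mathcal J^\circ$ rises by at most $(R+b)\sum_t\mathbb E\xi_t$.

The causal cost cannot fall. An operator facing the original demands can simulate the noise and run any policy for the noisy demands, obtaining depths $Z_t$ and purchases $Y_t$. It keeps its own depth at $Z_t'=\min\{Z_{t-1}'+X_t,\ Z_t\}$. It then buys $(Z_{t-1}'+X_t-Z_t)^+\le Y_t$.

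Letting the means of the noise tend to zero, all our lower bounds on the foresight ratio persist for smooth densities, up to an arbitrarily small error. ∎
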